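\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\XX}{\mathcal{X}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Pot}{\operatorname{Pot}}
\newcommand{\inp}{\operatorname{in}}

\begin{document}

\begin{flushleft}
\huge\bf Limits of Local Potential Problems: Sinkless Orientation, the Local Lemma, and Undecidability
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract.}
Balliu et al.\ recently proved that, in bounded-degree graphs, a local optimum of any local potential function can be found in polylogarithmically many rounds of the LOCAL model. We ask whether this framework captures another general source of fast distributed algorithms, the Lov\'asz local lemma, and we show that it does not.

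Fix $\Delta\ge3$ and any potential with a finite label set and a finite radius. We prove that sinkless orientation in $\Delta$-regular graphs still needs $\Omega(\log n)$ deterministic and $\Omega(\log\log n)$ randomized rounds when a worst-case local optimum of the potential is given for free. Both bounds are tight. They persist for potentials with $\log^{\varepsilon}n$ labels, for a small constant $\varepsilon>0$, whereas a potential with $O(\log n)$ labels solves the problem.

This gives exact thresholds for when a solution can be decoded in constant time from every local optimum of a fixed potential. For the local lemma with dependency degree $\Delta$ and event probabilities at most $p$, the condition is $p<2^{-\Delta}$. In $\Delta$-regular bipartite graphs, it is $c(d+1)>\Delta$ for $c$-coloring with defect $d$, and $c\ge2\Delta-1$ for $c$-edge-coloring. The proof obtains bad local optima from a price equilibrium.

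We also answer the decidability question of Balliu et al. For local potential problems with input labels on graphs of maximum degree $6$, it is undecidable whether the round complexity is $O(1)$ or $\Omega(\log n)$.

\section{Introduction}

This work studies which graph problems can be expressed through local potential functions. We show that sinkless orientation cannot, whatever finite set of auxiliary labels one uses, and we derive exact limits of the method for the local lemma and for coloring (Section~\ref{ssec:intro-so}). We then show that no algorithm can tell easy potential problems from hard ones (Section~\ref{ssec:intro-dec}).

\subsection{Sinkless orientation and the local lemma}\label{ssec:intro-so}

A \emph{local potential} assigns a cost to each labeled ball of some fixed radius, and the cost of a labeled graph is the sum over all of its balls. A labeling is \emph{locally optimal} if no change inside a ball of bounded radius lowers this sum. For example, if there are two labels and we count monochromatic edges, then local optimality under single-node changes defines a locally optimal cut.

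Balliu, Boudier, d'Amore, Kuhn, Olivetti, Schmid, and Suomela~\cite{BBd25} proved that in bounded-degree graphs such labelings can be found in $\log^{O(1)}n$ rounds of the LOCAL model. They proposed this as a general way to design algorithms: find a potential whose local optima solve the problem at hand.

We give this method as much room as we can. A problem has a \emph{potential formulation} if there are a fixed potential and a constant-round deterministic algorithm that turns every local optimum into a solution. The potential may use any finite label set, and its labels need not resemble the outputs of the problem. They can hold colors, counters, pointers, or cached views.

\paragraph{Sinkless orientation.}
The task is to orient a $\Delta$-regular graph, $\Delta\ge3$, so that every node has an outgoing edge. The obvious potential counts sinks. It fails on a deep tree whose edges all point to the root, because local changes can move the sink but cannot remove it. One could add a penalty for such trees, then a penalty for the configurations that keep them in place, and so on. Does some finite potential succeed?

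\paragraph{Broader context: the Lov\'asz local lemma.}
A random orientation makes a node a sink with probability $2^{-\Delta}$. For large $\Delta$, the problem is therefore an instance of the Lov\'asz local lemma (LLL) under any given polynomial criterion. The LLL is complete for locally checkable problems of sublogarithmic randomized complexity~\cite{CP19}. Like a potential problem, it has a sequential algorithm that repairs violations one at a time, in an expected linear number of steps~\cite{MT10}. It is natural to ask whether the two frameworks describe the same phenomenon.

\paragraph{Prior work.}
Sinkless orientation takes $\Theta(\log n)$ deterministic and $\Theta(\log\log n)$ randomized rounds~\cite{BFH16,CKP19,GS17}. The same lower bounds for locally optimal cuts were derived from it~\cite{BHL19}, which suggests a close connection. Since~\cite{BBd25}, faster algorithms have been found for a relaxation of locally optimal cuts~\cite{CD26}.

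The tool offered in~\cite{BBd25} for ruling out a potential is a super-polylogarithmic lower bound on the round complexity. It says nothing about sinkless orientation or the LLL, which have fast algorithms.

\paragraph{Our contribution.}
We prove that a free local optimum does not change the asymptotic complexity of sinkless orientation. Call a labeling \emph{$R$-optimal} if it cannot be improved inside any ball of radius $R$.

\begin{theorem}\label{thm:main}
For all integers $\Delta\ge3$ and $r,R\ge0$ there is a constant $C$ with the following property. Take any real-valued potential of radius $r$ with $q\ge2$ labels. Consider $\Delta$-regular graphs with at most $n$ nodes, each given together with an arbitrary $R$-optimal labeling. Finding a sinkless orientation in these instances requires at least
\[
\tfrac12\log_\Delta n-q^C \text{ deterministic rounds}
\quad\text{and}\quad
\tfrac14\log_\Delta\log_2 n-q^C \text{ randomized rounds}.
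\]
\end{theorem}

The full statement, Theorem~\ref{thm:lb}, holds in bipartite graphs of any constant girth. It also lets the potential and the algorithm read any locally checkable input, provided that this input does not by itself yield a sinkless orientation through a local rule.

The constant $C$ does not depend on the values of the potential, so weights that grow with $n$ do not help. More labels do help, and we determine how many are needed, up to a polynomial.

\begin{theorem}\label{thm:labels}
For every $\Delta\ge3$ and $n$ there is a potential of radius $1$ with $\lfloor\log_2n\rfloor+2$ labels such that, in $\Delta$-regular graphs with at most $n$ nodes, every $0$-optimal labeling specifies a sinkless orientation.
\end{theorem}

So, for constant radii and constant decoding time, a potential for sinkless orientation needs $\Theta(\log\log n)$ bits of state per node.

\paragraph{An application: exact thresholds.}
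A coloring has \emph{defect} $d$ if each node has at most $d$ neighbors of its own color.

\begin{corollary}\label{cor:thresholds}
Let $\Delta\ge3$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item The LLL with finite-valued variables, dependency degree at most $\Delta$, and event probabilities at most $p$ has a potential formulation if and only if $p<2^{-\Delta}$. The negative part holds already for satisfiable CNF formulas in which each variable occurs twice.
\item In $\Delta$-regular bipartite graphs, $c$-coloring with defect $d$ has a potential formulation if and only if $c(d+1)>\Delta$.
\item In the same graphs, $c$-edge-coloring has a potential formulation if and only if $c\ge2\Delta-1$, and perfect matching has none.
\end{enumerate}
\end{corollary}

The condition in (ii) is the one under which~\cite{BBd25} solves defective coloring. It is thus the exact limit of the method, even in graphs that have a proper $2$-coloring.

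\subsection{Classifying local potential problems}\label{ssec:intro-dec}

\paragraph{Prior work.}
The complexity of general locally checkable problems is undecidable~\cite{NS95,BHK17}. Those proofs use problems of polynomial complexity, which by~\cite{BBd25} are not potential problems. Balliu et al.\ asked whether one can decide if a given potential problem needs $O(\log^*n)$ or $\Omega(\log n)$ deterministic rounds.

\paragraph{Our contribution.}
The answer is negative.

\begin{theorem}\label{thm:undec}
Consider local potential problems with input labels on graphs of maximum degree $6$. No algorithm can distinguish those solvable in $O(1)$ deterministic rounds from those that require $\Omega(\log n)$ rounds in the deterministic, randomized, and quantum LOCAL models.
\end{theorem}

In bounded-degree graphs, the LLL under a suitable polynomial criterion takes $o(\log n)$ randomized rounds~\cite{FG17}. The hard problems of Theorem~\ref{thm:undec} therefore have no constant-round reduction to it, so neither framework contains the other.

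\paragraph{Future work and open questions.}
We do not improve the bounds on the round complexity of locally optimal cuts. Our undecidability proof uses input labels and short cycles, and it does not cover trees. We also do not know whether $O(\log\log n)$ bits per node suffice for general LLL instances, or how to characterize the problems that have a potential formulation.

\subsection{New techniques and key ideas}

\paragraph{Prices (Section~\ref{sec:ground}).}
We first work on the infinite regular tree. Let each node choose the labeling of a large ball around itself. It pays the potential of this ball, and also a price for the pattern that it shows on each incident edge. The two ends of an edge pay opposite prices for the same pattern. If all nodes make cheapest choices and these choices fit together, then the prices cancel and no finite change can lower the potential. This certificate is the usual dual of the local linear relaxation of a minimization problem; see, e.g.,~\cite{WJW05}.

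Linear programming gives prices at which each edge pattern is as frequent as its reverse. The certificate, however, does not need equal frequencies. It only needs the reverse of each pattern in use to be in use as well. We exploit this freedom and ask for prices at which each pattern that the decoder reads as incoming is $\Delta$ times as frequent as its reverse. At such prices some node must be a sink.

We find these prices with Kakutani's fixed-point theorem. The main step is to show that no imbalance remains when a price reaches the boundary of its allowed range. The proof uses neither round elimination~\cite{BFH16} nor the determinacy method of Marks~\cite{Mar16}.

\paragraph{Finite graphs (Section~\ref{sec:lb}).}
In a finite graph, incoming and outgoing half-edges are equally frequent, so the pattern we found might not occur in any finite local optimum. By Farkas' lemma, such an obstruction is witnessed by a locally defined flow that leaves every pattern that cannot occur. But the direction of this flow is itself a local orientation. Applying the tree theorem to a combination of the flow and the decoder gives a sink far from every obstruction. We then close up the graph by matching edge patterns, as in Bowen's construction of periodic configurations~\cite{Bow03}.

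\paragraph{Undecidability (Section~\ref{sec:undec}).}
We send a bit through a circuit whose layers shrink geometrically. The input labels force every deep active part of the circuit to carry a large Wang tiling.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and definitions}

Graphs are simple unless we say otherwise. A \emph{half-edge} is a pair consisting of a node and an incident edge. Every node and every half-edge has an input label from a finite set $I$ and an output label from a finite set $Q$. The \emph{ball} $G_r(v)$ is the subgraph induced by the nodes within distance $r$ of $v$, rooted at $v$, with the labels of these nodes and of all their half-edges. In a graph of maximum degree $\Delta$, at most $\Delta^j$ other nodes lie within distance $j$ of a node. We write $[n]=\{1,\dots,n\}$.

\paragraph{LOCAL model.}
The graph has at most $n$ nodes, with distinct identifiers from $[n]$. Each node knows $n$, its identifier, and its labels, and has a numbering of its incident edges. Nodes exchange unbounded messages with their neighbors in synchronous rounds. A randomized algorithm must succeed with probability at least $1-1/n$. In our lower bounds, each node's edges are numbered in the order of its neighbors' identifiers. The output of $v$ after $t$ deterministic rounds then depends only on $G_{t+1}(v)$ and the identifiers in it.

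\subsection{Problems of interest}

\begin{definition}[Potential]
A \emph{potential of radius $r$} is a real function $\Psi$ on isomorphism classes of labeled radius-$r$ balls. We set $\Pot=\sum_v\Psi(G_r(v))$. A labeling is \emph{$R$-optimal} if $\Pot$ cannot be decreased by changing output labels inside one ball of radius $R$. In an infinite graph such a change affects finitely many terms, so the definition still applies. A labeling that is $R$-optimal for every $R$ is a \emph{ground state}.
\end{definition}

In the locally optimal problems of~\cite{BBd25} and their generalized version, every violated constraint comes with an improving change of bounded radius. For large enough $R$, every $R$-optimal labeling is thus a valid solution, so our negative results cover those definitions.

\begin{definition}[Sinkless orientation]
Every node must \emph{claim} at least one incident edge, and no edge may be claimed by both of its endpoints. A node that claims no edge is a \emph{sink}.
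\end{definition}

A claimed edge points away from the node that claims it. The other edges can be oriented arbitrarily.

From now on, \emph{the tree} is the infinite $\Delta$-regular tree. For an edge $uv$, the \emph{depth-$k$ branch} of $u$ consists of the nodes on $u$'s side of $uv$ within distance $k$ of $u$, with all their node and half-edge labels, and with the half-edge $(u,uv)$ distinguished. Branches are taken up to isomorphism. The \emph{view} of $uv$ from $u$ is the pair $\sigma=(x,y)$ of the branches of $u$ and $v$. Its \emph{reverse} is $\bar\sigma=(y,x)$.

\begin{definition}[Orientation rule]
An \emph{orientation rule} is a set $O$ of views of some finite depth such that $\sigma\in O$ implies $\bar\sigma\notin O$. Under this rule, a node claims the edges whose views from it belong to $O$.
\end{definition}

A rule of depth $k$ can also be regarded as a rule of any larger depth.

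\begin{definition}[Input family]
An \emph{input family} $\XX$ is a list of allowed input-labeled balls of the tree, all of some radius $r_0$. An \emph{$\XX$-tree} is an input labeling of the tree in which all radius-$r_0$ balls are allowed. An \emph{$\XX$-graph} is a finite $\Delta$-regular input-labeled graph with the same property. The family is \emph{non-orienting} if every orientation rule that reads only input labels has a sink in some $\XX$-tree.
\end{definition}

We use three non-orienting families. With \emph{no input}, or with a \emph{proper $\Delta$-edge-coloring}, every view is its own reverse, so no edge is claimed. With a \emph{proper $2$-coloring} of the nodes, there is one view up to reversal, so one color class consists of sinks.

\paragraph{The coloring potential.}
Give each node a color from a palette of more than $\Delta^j$ colors, and charge it for every other node of the same color within distance $j$. A node with a conflict can always move to a color unused within that distance, and this lowers the total. In every $0$-optimal labeling, nodes within distance $j$ of each other therefore have different colors.

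\subsection{Types}

Fix $k\ge1$. A \emph{type} $\tau$ consists of a node label and, for each \emph{port} $i\in[\Delta]$, a half-edge label and an \emph{incoming} depth-$k$ branch $y_i$. Each label has an input and an output component. A type describes a labeled ball of radius $k+1$ with numbered edges at the center.

The \emph{outgoing} branch $x_i$ at port $i$ is assembled from the labels at the center and the depth-$(k-1)$ truncations of the branches $y_j$ with $j\ne i$. Note that $x_i$ does not depend on $y_i$. The view at port $i$ is $\sigma_i(\tau)=(x_i,y_i)$. We write $\inp(\cdot)$ for the result of erasing all output labels from a branch, view, or type.

Suppose that each node of a graph is given a type, and its ports are matched with its incident edges. An edge is \emph{consistent} if the views at its two ports are reverses of each other.

\begin{lemma}\label{lem:glue}
Suppose that all edges are consistent, in the tree or in a $\Delta$-regular graph of girth at least $2k+4$. Give each node and its half-edges the labels at the center of its type. Then the radius-$(k+1)$ ball of each node is the one described by its type.
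\end{lemma}
\begin{proof}
We show by induction on $j\le k$ that every outgoing branch agrees with the actual branch to depth $j$. For $j=0$ this is the definition of the labeling. For $j>0$, the depth-$j$ truncation is assembled from the node's own labels and depth-$(j-1)$ truncations of incoming branches. By consistency these are outgoing branches of neighbors, so the induction hypothesis applies. Taking $j=k$ shows that all incoming branches are correct.
\end{proof}

\section{Ground states with sinks}\label{sec:ground}

In this section we prove the following result.

\begin{theorem}\label{thm:ground}
Let $\XX$ be a non-orienting input family, $\Psi$ a potential, and $O$ an orientation rule that may read both input and output labels. Then some $\XX$-tree has a ground state of $\Psi$ in which $O$ has a sink.
\end{theorem}

\subsection{The equilibrium}

Choose $k\ge1$ at least as large as $r_0$, the radius of $\Psi$, and the depth of $O$, and regard $O$ as a rule of depth $k$. Each type $\tau$ has a value $\Psi(\tau)$. Let $S$ be the set of input types that occur in $\XX$-trees, with all port orders. For $s\in S$, let $\TT_s$ be the set of all types $\tau$ with $\inp(\tau)=s$.

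Fix $P>\Delta^k(\max\Psi-\min\Psi)$. A \emph{price vector} assigns a number $p(\sigma)\in[-P,P]$ to every depth-$k$ view, with $p(\bar\sigma)=-p(\sigma)$. The \emph{cost} of a type is
\[
c_p(\tau)=\Psi(\tau)+\sum_{i=1}^{\Delta}p(\sigma_i(\tau)).
\]
Define the weight of a view by $w(\sigma)=\Delta$ if $\sigma\in O$, and $w(\sigma)=1$ otherwise.

Let $\alpha$ be a probability distribution on $S$, and for each $s\in S$ let $\mu_s$ be a probability distribution on $\TT_s$. The \emph{frequency} and the \emph{demand} of a view are
\[
N(\sigma)=\sum_{s\in S}\alpha_s\sum_{\tau\in\TT_s}\mu_s(\tau)\,\bigl|\{i:\sigma_i(\tau)=\sigma\}\bigr|,
\qquad
D(\sigma)=w(\sigma)N(\sigma).
\]
For an input view $e$, let $D(e)=\sum_{\inp(\sigma)=e}D(\sigma)$. A type $\tau\in\TT_s$ is \emph{active} if $\alpha_s\mu_s(\tau)>0$. So $D(\sigma)>0$ exactly when $\sigma$ occurs at a port of an active type.

The theorem follows from two lemmas, which we prove in Section~\ref{ssec:technical}.

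\begin{lemma}\label{lem:fixed}
There exist $\alpha$, $(\mu_s)_{s\in S}$, and a price vector $p$ such that:
\begin{enumerate}[label=(E\arabic*),noitemsep]
\item each $\mu_s$ is supported on the minimizers of $c_p$ in $\TT_s$;
\item $D(e)=D(\bar e)$ for every input view $e$;
\item if $D(\sigma)>D(\bar\sigma)$, then $p(\sigma)=P$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:clear}
Conditions \textup{(E1)--(E3)} imply that $D(\sigma)=D(\bar\sigma)$ for every view $\sigma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ground}]
Take $\alpha,\mu,p$ from Lemma~\ref{lem:fixed}. If $\sigma\in O$, then $\bar\sigma\notin O$, and Lemma~\ref{lem:clear} gives $N(\bar\sigma)=\Delta N(\sigma)$. All frequencies sum to $\Delta$, so
\[
(1+\Delta)\sum_{\sigma\in O}N(\sigma)\le\Delta .
\]
The expected number of claimed edges is thus less than one. Hence some active type has no port with a view in $O$.

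Put this type at a node of the tree and grow outwards. If a port of an active type has view $\sigma$, then $D(\bar\sigma)=D(\sigma)>0$, so we can attach an active type through a port with view $\bar\sigma$. This assigns active types $\tau_v$ to all nodes, with all edges consistent. By Lemma~\ref{lem:glue}, we obtain a labeled $\XX$-tree in which the starting node is a sink.

Now change finitely many output labels, and let $\tau'_v$ be the new type of $v$, with the same port order. Then $\inp(\tau'_v)=\inp(\tau_v)$, and only finitely many types change. The two prices on each edge cancel, both before and after the change. The change of $\Pot$ is therefore
\[
\sum_v\bigl(c_p(\tau'_v)-c_p(\tau_v)\bigr),
\]
which is nonnegative by (E1). So the labeling is a ground state.
\end{proof}

\begin{corollary}\label{cor:coloring}
A non-orienting family remains non-orienting if we add to the input a coloring with $\Delta^j+1$ colors in which nodes within distance $j$ of each other have different colors.
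\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:ground} to the coloring potential.
\end{proof}

\subsection{Technical claims and proofs}\label{ssec:technical}

We use Kakutani's theorem~\cite{Kak41}: a correspondence from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
We first show that for every $\mu=(\mu_s)_{s\in S}$ some $\alpha$ satisfies (E2). Let $e_i(s)$ be the input view at port $i$ of $s$, and set
\[
a_{s,i}=\sum_{\tau\in\TT_s}\mu_s(\tau)\,w(\sigma_i(\tau))>0,
\qquad
z_s=\sum_{i=1}^{\Delta}a_{s,i}\bigl(\mathbf 1_{e_i(s)}-\mathbf 1_{\overline{e_i(s)}}\bigr).
\]
Here $z_s$ is a vector indexed by input views, and (E2) says that $\sum_s\alpha_sz_s=0$. If $0$ is not in the convex hull of the $z_s$, there is a vector $\xi$ with $\langle\xi,z_s\rangle>0$ for all $s$. Then each $s$ has a port whose view lies in $\{e:\xi(e)>\xi(\bar e)\}$. This set is an orientation rule that reads only inputs and has no sink in any $\XX$-tree, contrary to our assumption on $\XX$.

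Consider the compact convex set of all triples $(\mu,\alpha,p)$. Map such a triple to the set of all $(\mu',\alpha',p')$ for which:
\begin{itemize}[noitemsep]
\item each $\mu'_s$ is supported on the minimizers of $c_p$ in $\TT_s$;
\item the pair $(\mu,\alpha')$ satisfies (E2);
\item $p'$ maximizes $\sum_\sigma D(\sigma)p'(\sigma)$ among price vectors, where $D$ is the demand of $(\mu,\alpha)$.
\end{itemize}
The values are nonempty and convex. The graph is closed, since all functions involved are continuous. A fixed point satisfies (E1) and (E2). In the last objective, a pair $\{\sigma,\bar\sigma\}$ contributes $(D(\sigma)-D(\bar\sigma))\,p(\sigma)$, and the prices of different pairs can be chosen independently. This gives (E3).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clear}]
Suppose that $D(\sigma)>D(\bar\sigma)$, and let $e=\inp(\sigma)$. By (E2), the differences $D(\pi)-D(\bar\pi)$ sum to zero over the views $\pi$ with $\inp(\pi)=e$. One of them is therefore negative. Reversing that view gives a view $\rho$ with $\inp(\rho)=\bar e$ and $D(\rho)>D(\bar\rho)$. Both $\sigma$ and $\rho$ occur at active types, and $p(\sigma)=p(\rho)=P$ by (E3).

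\emph{A finite tree with one inconsistent edge.}
Take two nodes $u,v$ with active types, and join them through ports with views $\sigma$ and $\rho$. They form level $0$. For $j=0,\dots,k-1$, consider each unused port of each node at level $j$, and let $\pi$ be its view. If $D(\bar\pi)>0$, attach a child with an active type through a port with view $\bar\pi$. Otherwise leave the port open. In that case $D(\pi)>0=D(\bar\pi)$, so $p(\pi)=P$. The unused ports at level $k$ also stay open. The number of nodes is at most $2\sum_{j=0}^k(\Delta-1)^j\le2\Delta^k$.

\emph{Repairing the edge.}
On the edge $uv$, replace the incoming branch of each endpoint by the outgoing branch of the other. Then go through the levels $1,\dots,k$ in order. Each node replaces the incoming branch from its parent by the new outgoing branch of that parent. Write $\tau_z$ and $\tau'_z$ for the old and new types of a node $z$. The repair has three properties.
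\begin{enumerate}[label=(\alph*),noitemsep]
\item All edges are now consistent. Each node changes only one incoming branch, and this does not affect its outgoing branch at the same port.
\item We have $\inp(\tau'_z)=\inp(\tau_z)$. At level $0$ this holds because $\inp(\rho)=\bar e$. It then passes from each parent to its children.
\item The open ports at level $k$ keep their views. Their incoming branches are untouched. For the outgoing branches, note that no node changes the labels at its center. By induction on $j$, the outgoing branches of a node at level $j$ are thus unchanged to depth $j$.
\end{enumerate}

\emph{Comparing costs.}
By (E1) and (b), we have $\sum_zc_p(\tau'_z)\ge\sum_zc_p(\tau_z)$. The prices on $uv$ sum to $2P$ before the repair and to $0$ after it. On every other edge they sum to $0$ both times. An open port at a level less than $k$ had price $P$, so its price does not increase. An open port at level $k$ keeps its price. Hence
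\[
2P\le\sum_z\bigl(\Psi(\tau'_z)-\Psi(\tau_z)\bigr)\le2\Delta^k(\max\Psi-\min\Psi),
\]
which contradicts the choice of $P$.
\end{proof}

\section{A lower bound for sinkless orientation}\label{sec:lb}

We now pass to finite graphs. Theorem~\ref{thm:main} is the case of the following theorem with no input.

\begin{theorem}\label{thm:lb}
Fix $\Delta\ge3$, a non-orienting input family $\XX$, and integers $r,R,\gamma\ge0$. There is a constant $C$ such that the following holds for every potential $\Psi$ of radius $r$ with $q\ge2$ output labels and every $n\ge2$. Suppose that a $t$-round algorithm finds a sinkless orientation in every connected bipartite $\XX$-graph of girth at least $\gamma$ with at most $n$ nodes, given any $R$-optimal labeling. Then $t\ge\frac12\log_\Delta n-q^C$ if the algorithm is deterministic, and $t\ge\frac14\log_\Delta\log_2n-q^C$ if it is randomized.
\end{theorem}

In this section, constants hidden in $O(\cdot)$ depend only on $\Delta,\XX,r,R,\gamma$.

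\subsection{The lower bound graphs}

Let $k=\max\{1,r_0,R+2r\}$. We may assume that $\gamma\ge2k+4$. Let $\GG$ be the set of types that occur in ground states of $\Psi$ on $\XX$-trees. Then $|\GG|\le q^{O(1)}$.

Call a finite $\Delta$-regular graph \emph{good} if it is bipartite, has girth at least $\gamma$, and carries types from $\GG$ with all edges consistent. Whether there is an improving change inside $G_R(v)$ depends only on $G_{R+2r}(v)$. By Lemma~\ref{lem:glue}, a good graph is therefore an $\XX$-graph with an $R$-optimal labeling.

\begin{lemma}\label{lem:farkas}
There are a good graph $G_0$ with $n_0\le2^{q^{O(1)}}$ nodes and a real function $f$ on views, with $f(\bar\sigma)=-f(\sigma)$, such that
\[
\sum_{i=1}^{\Delta}f(\sigma_i(\tau))\ge0\qquad\text{for all }\tau\in\GG.
\]
The inequality is strict for every $\tau\in\GG$ that does not occur in $G_0$, and $G_0$ is nonempty.
\end{lemma}
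\begin{proof}
Choose a representative $\sigma$ of each pair $\{\sigma,\bar\sigma\}$ with $\sigma\ne\bar\sigma$. Form a matrix $A$ with one row per representative and one column per $\tau\in\GG$. Its entry is the number of ports of $\tau$ with view $\sigma$ minus the number with view $\bar\sigma$. By Farkas' lemma, each $\tau\in\GG$ satisfies one of the following:
\begin{enumerate}[label=(\alph*),noitemsep]
\item there is $m\ge0$ with $Am=0$ and $m(\tau)>0$;
\item there is $f$ with $A^{\mathsf T}f\ge0$ and $(A^{\mathsf T}f)(\tau)>0$.
\end{enumerate}
Let $f$ be the sum of one witness for each type in case (b). Extend it by $f(\bar\sigma)=-f(\sigma)$, and by $0$ on views that are their own reverse.

In case (a), we can take the witness on an extreme ray of the cone $\{m\ge0:Am=0\}$. By Cramer's rule, it can be scaled so that its nonzero entries are absolute values of minors of $A$, where the empty minor is $1$. Each column of $A$ has norm at most $\Delta$, so these entries are integers of size at most $\Delta^{|\GG|}$. Let $m$ be the sum of one such witness for each type in case (a). Then $Am=0$ and $\sum_\tau m(\tau)\le|\GG|^2\Delta^{|\GG|}$. Moreover $m\ne0$. Otherwise all types would be in case (b), and the rule $\{\sigma:f(\sigma)>0\}$ would contradict Theorem~\ref{thm:ground}.

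Take $m(\tau)$ left nodes and $m(\tau)$ right nodes of each type $\tau$. Since $Am=0$, for each $\sigma$ we can match the left ports with view $\sigma$ to the right ports with view $\bar\sigma$. This gives a $\Delta$-regular bipartite multigraph $J$ with consistent edges.

Fix a finite $\Delta$-regular bipartite graph $F$ of girth at least $\gamma$, for example the bipartite double cover of a graph from~\cite{ES63}. By K\H{o}nig's theorem, $J$ and $F$ have proper $\Delta$-edge-colorings. Define $G_0$ on $V(J)\times V(F)$ by letting the edge of color $i$ move both coordinates along color $i$. This graph covers both $J$ and $F$. It inherits consistent types from $J$, and bipartiteness and the girth bound from $F$. It contains every type in case (a) and has the stated size.
\end{proof}

A node of a ground state is \emph{flat} if $f$ vanishes on the views of all its edges. By Lemma~\ref{lem:farkas}, the type of a flat node occurs in $G_0$, and every other node has an edge whose view satisfies $f>0$.

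\begin{lemma}\label{lem:complete}
Let $U$ be a finite connected set of flat nodes in a ground state. There is a good graph with $n_0|U|$ nodes that contains $U$ as an induced subtree, with the same labels.
\end{lemma}
\begin{proof}
For each $u\in U$, take a separate copy of $G_0$ and identify $u$ with a node of the same type in that copy. Process the edges $uv$ of the subtree one at a time. Let $uu'$ and $vv'$ be the edges at the corresponding ports in the two copies, and replace them by $uv$ and $u'v'$. If the port of $u$ has view $\sigma$, then those of $u'$ and $v$ have view $\bar\sigma$, and that of $v'$ has view $\sigma$. Both new edges are thus consistent.

Since $U$ is a tree, each step joins two groups of copies that had no edge between them. We can choose their bipartitions with $u$ and $v$ on opposite sides, so the graph stays bipartite. A new cycle must use both new edges. It then contains a path from $u$ to $u'$ that formed a cycle with the removed edge $uu'$, so its length is at least $\gamma$. Finally, each copy contains only one node of $U$, so the only edges inside $U$ are those of the subtree.
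\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Suppose first that the algorithm is deterministic and that $n\ge n_0\Delta^{2t+4}$. We derive a contradiction.

\emph{Identifiers.}
Give every node a second output label from $[n]$, which we call its identifier. Let $\Psi^+$ be the sum of $\Psi$ on the first labels and the coloring potential for distance $2t+4$ on the identifiers. In a ground state of $\Psi^+$, the first labels form a ground state of $\Psi$. Since $n>\Delta^{2t+4}$, the identifiers in every ball of radius $t+2$ are distinct.

\emph{The algorithm as a rule.}
At each node, simulate the algorithm on its ball of radius $t+1$. If this ball has repeated identifiers or the output is undefined, let the node claim nothing. Discard every claim on an edge that is claimed from both sides. This defines an orientation rule $O$.

\emph{A combined rule.}
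Let $\delta(u)$ be the distance from $u$ to the nearest node that is not flat, capped at $t+3$. Here flatness and $f$ refer to the labels other than the identifiers. Define a rule $O^+$ as follows, for an edge $uv$ with depth-$k$ view $\sigma$ from $u$.
\begin{enumerate}[noitemsep]
\item If $f(\sigma)\ne0$, then $u$ claims the edge exactly when $f(\sigma)>0$.
\item Otherwise, if $\delta(u)\ne\delta(v)$, then $u$ claims it exactly when $\delta(u)>\delta(v)$.
\item Otherwise, the edge is treated as in $O$.
\end{enumerate}
This is an orientation rule of finite depth. By Theorem~\ref{thm:ground}, it has a sink $v$ in some ground state of $\Psi^+$.

By case 1, the node $v$ is flat. By case 2, no neighbor of $v$ has a smaller value of $\delta$. This forces $\delta=t+3$ at $v$ and at all its neighbors. Hence all edges of $v$ fall under case 3, and $v$ is a sink of $O$. Moreover, the ball $U$ of radius $t+2$ around $v$ consists of flat nodes.

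\emph{The finite instance.}
Apply Lemma~\ref{lem:complete} to $U$. The resulting graph has at most $n_0(1+\Delta^{t+2})\le n$ nodes. Keep the identifiers on $U$, give unused identifiers to the other nodes, and take the component containing $U$. This is a valid instance in which $v$ and its neighbors behave as in the simulation. As $v$ is a sink of $O$, it either claims no edge or claims an edge that its neighbor also claims. So the algorithm fails.

We conclude that $t>\frac12\log_\Delta(n/n_0)-2\ge\frac12\log_\Delta n-q^{O(1)}$.

\emph{Randomized algorithms.}
We use the union bound argument of~\cite{CKP19}. Let $\nu=\lfloor\frac12\sqrt{\log_2n}\rfloor$. If $\nu<(\Delta+1)\log_2(q|I|)$, the claimed bound is negative for large enough $C$. Otherwise, the number of labeled instances with identifiers in $[\nu]$ is at most
\[
2^{\nu}\cdot2^{\nu^2}\cdot(q|I|)^{(\Delta+1)\nu}\le2^{3\nu^2}<n .
\]
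On each of them, the algorithm with parameter $n$ fails with probability at most $1/n$. Some assignment of random strings to the identifiers therefore succeeds on all of them. Fixing it gives a deterministic $t$-round algorithm for parameter $\nu$. Hence $t\ge\frac12\log_\Delta\nu-q^{O(1)}\ge\frac14\log_\Delta\log_2n-q^{O(1)}$.
\end{proof}

If nodes are told the exact size of the graph, the same proof works for every $n$ divisible by $n_0$. One drops connectivity and pads the graphs of Lemma~\ref{lem:complete} with copies of $G_0$.

\subsection{Exact thresholds}

The reductions below follow those of~\cite{BFH16,CHL20}. The threshold in (ii) also appears in the lower bounds for arbdefective coloring in~\cite{BBKO22}.

\begin{proof}[Proof of Corollary~\ref{cor:thresholds}]
For each negative claim, we choose a non-orienting input family and turn any solution into a sinkless orientation in at most one round. A potential formulation would then contradict Theorem~\ref{thm:lb}. By Corollary~\ref{cor:coloring}, the input may also include a coloring of any constant distance. It supplies port numbers or other local names, should the potential need them.

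\emph{(i)} Take a proper black-and-white coloring as input, and put a uniform Boolean variable on each edge. A white node requires some incident variable to be true, and a black node requires some incident variable to be false. Each clause fails with probability $2^{-\Delta}$ and shares variables with $\Delta$ others. A perfect matching gives a satisfying assignment. Given any satisfying assignment, white nodes claim their true edges and black nodes claim their false edges.

For $p<2^{-\Delta}$, Brandt, Grunau, and Rozho\v{n}~\cite{BGR20}, extending~\cite{BMU19}, solve every instance deterministically in $t(n)=O(\Delta^2+\log^*n)$ rounds on its dependency graph. Following~\cite{CKP19}, fix a constant $n_1>\Delta^{2t(n_1)+4}$. Use the coloring potential with $n_1$ colors and distance $2t(n_1)+4$. To decode, run the algorithm with parameter $n_1$ and with the colors as identifiers. Correctness at an event depends only on the events within distance $t(n_1)+2$. These form a valid instance with at most $n_1$ events and distinct identifiers, so the output is correct.

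\emph{(ii)} Let $c(d+1)\le\Delta$, and take a proper $\Delta$-edge-coloring as input. Reserve disjoint sets $F_1,\dots,F_c$ of $d+1$ edge colors each. A node of color $i$ claims those of its edges with a color in $F_i$ that lead to a node of another color. The defect bound ensures that there is such an edge. No edge is claimed twice, because the sets $F_i$ are disjoint.

If $c(d+1)>\Delta$, count monochromatic edges, as in~\cite{Lov66,BBd25}. At every node some color is used by at most $d$ neighbors, so a node of larger defect can improve.

\emph{(iii)} Take a proper black-and-white coloring as input. In a proper edge coloring with colors from $[2\Delta-2]$, each node sees a color below $\Delta$ and a color of at least $\Delta$. White nodes claim edges of the first kind, and black nodes claim edges of the second kind. Given a perfect matching, white nodes claim their matched edge and black nodes claim their other edges.

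If $c\ge2\Delta-1$, let the color of an edge be the sum of its two half-edge labels modulo $c$, and count pairs of adjacent edges of equal color. Every edge has a color available that none of its $2\Delta-2$ adjacent edges uses, so every $0$-optimal labeling is proper.
\end{proof}

\section{A potential with logarithmically many labels}\label{sec:upper}

We turn the height labels of push--relabel algorithms~\cite{GT88}, as used for allocation problems in~\cite{Kho13}, into a potential.

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
Let $H=\lfloor\log_2n\rfloor+1$ and $Q=\{0,\dots,H\}$. The label of a node $v$ is its \emph{height} $h(v)$. If exactly one half-edge of $v$ has a nonzero label, then $v$ claims that edge. Otherwise $v$ is \emph{malformed} and claims nothing. For neighbors $v,u$, let $\eta(v,u)=h(u)$ if $u$ claims $vu$, and $\eta(v,u)=-1$ otherwise.

An ordered pair of neighbors $(v,u)$ is a \emph{violation} if $v$ does not claim $vu$ and $h(v)>\eta(v,u)+1$. Its weight is $H-\eta(v,u)>0$. An edge $uv$ claimed by both endpoints is a \emph{conflict}, of weight $1+\min\{h(u),h(v)\}$. Consider four sums, in this order:
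\begin{enumerate}[noitemsep]
\item the number of malformed nodes;
\item the total weight of violations;
\item $\sum_v(H-h(v))$;
\item the total weight of conflicts.
\end{enumerate}
A change at one node alters each sum by at most $2\Delta(H+1)$. Combine the sums with coefficients $M^3,M^2,M,1$, where $M=4\Delta(H+1)+1$. This is a potential of radius $1$, and a change at one node lowers it whenever it lowers the four sums lexicographically.

Consider a $0$-optimal labeling. It has no malformed node. For a node $v$, let $g(v)$ be the minimum of $\eta(v,u)$ over the edges $vu$ that $v$ does not claim.

\emph{There is no violation.} If $h(v)>g(v)+1$, lower $h(v)$ to $g(v)+1$. This removes all violations $(v,u)$, including one of weight $H-g(v)$. The only other pair affected is $(w,v)$, where $v$ claims $vw$. Its weight afterwards is at most $H-g(v)-1$. So the change would be an improvement.

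\emph{There is no conflict.} Suppose that $uv$ is a conflict with $h(v)\le h(u)$. Since $h(v)\le g(v)+1$, one of three cases applies.

If $h(v)=g(v)+1$, let $v$ move its claim to an edge $vw$ that attains $g(v)$. This creates no violation: $u$ still claims $uv$ and has $h(u)\ge h(v)$, and $\eta(w,v)$ only increases. A conflict of weight $1+h(v)$ disappears. If a conflict appears on $vw$, its weight is $1+h(w)=h(v)$. This is an improvement.

If $h(v)\le g(v)$ and $h(v)<H$, raise $h(v)$ by one. This creates no violation and lowers the third sum, so it is again an improvement.

Finally, let $h(v)=H$. As there are no violations, at each node $z$ of positive height, the $\Delta-1$ edges that $z$ does not claim are claimed by neighbors of height at least $h(z)-1$. Call these neighbors the children of $z$. A node claims only one edge, so it is a child of at most one node. The $H$th generation of descendants of $v$ therefore has $(\Delta-1)^H>n$ nodes, which is impossible.

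So every node claims an edge, and no edge is claimed twice.
\end{proof}

\section{Undecidability}\label{sec:undec}

A \emph{Wang tile} is a unit square with colored sides, and in a tiling the touching sides must have equal colors. Berger~\cite{Ber66} proved that it is undecidable whether a finite set $W$ of tiles can tile the plane. From $W$ we construct a potential problem $\Pi_W$ on graphs of maximum degree $6$.

\paragraph{Inputs.}
Each node has a tile from $W$ and a \emph{mark} from $\{*,0,1\}$. Each half-edge has the label $\mathsf{up}$ or a label $(i,X)\in\{0,1\}\times\{E,N\}$. If $v$ has exactly one half-edge labeled $(i,X)$, and the opposite half-edge is labeled $\mathsf{up}$, we write $v_{i,X}$ for the neighbor across this edge. A node $v$ with mark $*$ is a \emph{gate} if the following conditions hold.
\begin{enumerate}[label=(G\arabic*),noitemsep]
\item Its four \emph{children} $v_{i,X}$ are defined, and either all or none of them have mark $*$.
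\item For each $i$, the tile of $v_{i,E}$ fits to the east of the tile of $v$, and the tile of $v_{i,N}$ fits to its north.
\item If the children have mark $*$, then $(v_{i,E})_{j,N}$ and $(v_{i,N})_{j,E}$ are defined and equal for all $i,j$.
\end{enumerate}
A gate is a \emph{parent} of each of its children. By the degree bound, a gate has at most two parents.

\paragraph{Potential.}
Each node outputs a bit. The \emph{value} $z(v)$ of a gate is its output. Any other node has value $1$ if its mark is $1$, and value $0$ otherwise. The edge from a gate $v$ to a child $u$ costs $1+z(v)(4-5z(u))\ge0$, and all other edges cost $0$. The potential at a node is the total cost of its incident edges, and it has constant radius.

The problem $\Pi_W$ asks for a $0$-optimal labeling. A flip changes the total potential by twice its change at the flipped node, so $\Pi_W$ is a locally optimal problem in the sense of~\cite{BBd25}.

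Switching a gate from $0$ to $1$ changes the total edge cost by $16-5s$, where $s$ is the number of its children and parents of value $1$. Hence a labeling is a solution exactly when every gate satisfies
\begin{equation}\label{eq:gate}
z(v)=1\iff\text{at least four of its children and parents have value }1 .
\end{equation}

\begin{lemma}\label{lem:easy}
If $W$ does not tile the plane, then $\Pi_W$ can be solved in $O(1)$ deterministic rounds.
\end{lemma}
\begin{proof}
By compactness, there is an $L$ such that $W$ does not tile the triangle $\{(x,y)\in\mathbb Z_{\ge0}^2:x+y\le L\}$. Let $Z_0$ be the set of nodes with mark $1$. Obtain $Z_{j+1}$ from $Z_j$ by adding every gate whose four children lie in $Z_j$. We claim that $Z_{L+1}=Z_L$.

Otherwise there are gates $v^0,\dots,v^L$ with $v^t\in Z_{L+1-t}\setminus Z_{L-t}$, where each $v^{t+1}$ is a child of $v^t$ through a label $(i_t,X_t)$. Set $u^{0,0}=v^0$ and, for $x+y=t<L$,
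\[
u^{x+1,y}=(u^{x,y})_{i_t,E},\qquad u^{x,y+1}=(u^{x,y})_{i_t,N}.
\]
We show by induction on $t\le L$ that the nodes on the diagonal $x+y=t$ are well defined, are gates in $Z_{L+1}$, and include $v^t$. Where a node has two definitions, they agree by (G3) at a gate on diagonal $t-2$. The nodes lie in $Z_{L+1}$, because this set contains the children of each of its gates. They include $v^t$ by the choice of $i_{t-1}$. Consecutive nodes on the diagonal have a common parent, so by (G1) they all have mark $*$, as $v^t$ does. A node of $Z_{L+1}$ with mark $*$ is a gate, which completes the induction. By (G2), the tiles of the nodes $u^{x,y}$ tile the triangle. This contradiction proves the claim.

Each node outputs $1$ exactly when it lies in $Z_L$, which takes $O(L)$ rounds. A gate in $Z_L$ has four children of value $1$. A gate outside $Z_L$ has at most three such children, and it has no parent in $Z_L$. So \eqref{eq:gate} holds.
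\end{proof}

\begin{lemma}\label{lem:hard}
If $W$ tiles the plane, then $\Pi_W$ requires $\Omega(\log n)$ rounds in the deterministic, randomized, and quantum LOCAL models.
\end{lemma}
\begin{proof}
Fix a tiling, a depth $L$, and a bit $b$. The nodes are the triples $(\omega,x,y)$ with $x,y\ge0$, $x+y\le L$, and $\omega\in\{0,1\}^{x+y}$. Such a node gets the tile at position $(x,y)$. If $x+y=L$, its mark is $b$. Otherwise its mark is $*$, its child $(i,E)$ is $(\omega i,x+1,y)$, and its child $(i,N)$ is $(\omega i,x,y+1)$.

Every node has at most two parents, and all nodes with mark $*$ are gates. There are at most $(L+1)2^{L+1}$ nodes, so we can take $L=\Omega(\log n)$. By \eqref{eq:gate}, a gate whose four children have value $b$ also has value $b$. The root, which is the node with $x=y=0$, thus outputs $b$ in every solution.

The instances for $b=0$ and $b=1$ differ only at distance $L$ from the root. In each of the three models, the output distribution of the root after fewer than $L$ rounds is the same on both. An algorithm that fast fails on one of them with probability at least $1/2$.
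\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
The finite description of $\Pi_W$ is computable from $W$. By Lemmas~\ref{lem:easy} and~\ref{lem:hard}, an algorithm that separates the two cases would decide whether $W$ tiles the plane.
\end{proof}

\end{document}
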